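# Global complexity of Newton-type methods for systems of nonlinear equations with complex symmetric Jacobian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Newton-DSS method and its relatives are designed for holomorphic systems whose Jacobian matrices have symmetric positive definite real and imaginary parts. We ask how many evaluations of the function and its Jacobian such a system requires when no good initial guess is available and the dimension is unrestricted. Let the domain be the unit ball of $\ell_q^n$, let the solution have norm at most $1-\delta$, and let $\varepsilon$ be the relative error in the energy norm at the origin. Our main result is a lower bound for all deterministic methods, valid for small $\delta$ and for $\varepsilon$ below a fixed power of $\delta$. It is of order $\delta^{-1/4}\ln(1/\varepsilon)$ for $q=\infty$ and of order $\delta^{-1/5}$ for $q=1$. Conversely, a projected modified Newton-DSS method needs $O(\delta^{-1}\ln(1/\varepsilon))$ evaluations for every norm, and polylogarithmically many for fixed $1<q<\infty$. The cost of the projections is not counted. Thus dimension-free polylogarithmic deterministic complexity holds exactly when $1<q<\infty$.

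**Keywords** Complex nonlinear system · Modified Newton method · Double-step scale splitting · Global convergence · Complexity lower bound

## 1 Introduction

Let $\mathbb D\subset\mathbb C^n$ be open and convex, and let $F:\mathbb D\to\mathbb C^n$ be complex differentiable, that is, holomorphic. We study the system

$$F(x)=0 \tag{1.1}$$

under the hypothesis

$$F'(x)=W(x)+iT(x),\qquad W(x),\,T(x)\ \text{real symmetric positive definite for all }x\in\mathbb D. \tag{1.2}$$

We write $\mathcal F(\mathbb D)$ for the class of such maps that have a zero $x_*\in\mathbb D$. The zero is unique by Lemma 3.2 below.

Many methods combine a Newton-type outer iteration with a matrix splitting. They include Newton-HSS [1, 2], modified Newton-HSS [3], Newton-MHSS [4] and modified Newton-PMHSS [5]. For the class (1.2), Xie, Lin and Wu [6] used the double-step scale splitting (DSS) of [7] inside the third-order modified Newton method, and proved local and semilocal convergence theorems. These theorems require a good initial guess, where "good" depends on a Lipschitz constant and on the conditioning of the Jacobian. Backtracking enlarges the region of convergence [2], but leaves open the worst-case cost of reaching the solution.

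Could a better outer iteration, inner solver or parameter make that cost small for the whole class? The question must involve the domain, because (1.2) and Liouville's theorem force $F$ to be affine when $\mathbb D=\mathbb C^n$. Let $\mathbb D$ be the unit ball of a norm $\|\cdot\|$, and suppose $0<\|x_*\|\le1-\delta$. Put

$$H(x)=W(x)+T(x),\qquad H_0=H(0),\qquad \operatorname{err}(x)=\frac{\|x-x_*\|_{H_0}}{\|x_*\|_{H_0}},$$

where $\|\xi\|_H=(\xi^*H\xi)^{1/2}$. An *evaluation* returns $F(x)$ and $F'(x)$ at a point $x\in\mathbb D$. A *method* knows $\mathbb D$ and $\delta$, chooses its evaluation points adaptively, and outputs a point of $\mathbb D$. All other computation is free, including the exact solution of linear systems.

Let $N_q(\delta,\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees $\operatorname{err}\le\varepsilon$ on the unit ball of $\ell_q^n$, in every dimension $n$. For small $\delta$ and $\varepsilon\le\delta^{C}$, with $C$ an absolute constant, we prove the following bounds.

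| Domain | Lower bound for $N_q$ | Upper bound for $N_q$ |
|---|---|---|
| $q=\infty$ (polydisc) | $\Omega(\delta^{-1/4}\ln(1/\varepsilon))$ | $O(\delta^{-1}\ln(1/\varepsilon))$ |
| $q=1$ | $\Omega(\delta^{-1/5})$ | $O(\delta^{-1}\ln(1/\varepsilon))$ |
| $1<q<\infty$ | not studied | $O_q(\ln(1/\delta)\ln(1/\varepsilon))$ |

The lower bounds are the main result, and we know of no earlier ones for this class. The polydisc is the natural domain for componentwise nonlinearities. There, no deterministic method has a dimension-free superlinear rate, whatever its local order. Moreover, a method that uses a single Jacobian is optimal up to the exponent of $1/\delta$. The polydisc bound also holds for randomized methods if the evaluations carry errors of any prescribed positive size.

Our proof uses the chain functions and resisting oracles of [8, 9]. These were extended to higher derivatives in [10, 11] and were recently applied to real nonlinear systems in [12]. Those lower bounds, like the recent upper bounds for monotone equations in [13, 14], concern real problems described by Lipschitz constants. Here the hard map must be holomorphic and satisfy (1.2) on an entire prescribed complex domain. We achieve this by hiding a chain through an exact cancellation in the Jacobian, along directions in which the domain is very asymmetric.

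For the upper bounds we use the classical projection method for strongly monotone problems [15]. As in [16], relative bounds on the derivative replace Lipschitz constants. In our setting these bounds follow from (1.2) itself.

Section 2 describes the projected method, and Section 3 proves its global convergence. Section 4 proves the lower bounds. Section 5 applies the results to $\ell_q$ balls, and Section 6 lists what remains open.

## 2 The projected modified Newton-DSS method

Apply the DSS iteration [7] to $(W+iT)s=-F$ with initial guess zero. Its first half-step solves

$$(\alpha W+T)s=-(\alpha-i)F.$$

We take $\alpha=1$ throughout and put $G=(1-i)F$, so that the half-step is $s=-H^{-1}G$. Note that

$$G'(x)=H(x)+i\,(T(x)-W(x)),\qquad -H(x)\prec T(x)-W(x)\prec H(x). \tag{2.1}$$

As in the modified Newton method, we reuse one Jacobian for several steps. Each step is damped and then projected. Let $\Pi_Y^H$ denote the projection onto a compact convex set $Y$ in the norm $\|\cdot\|_H$.

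**Algorithm 1** (The projected modified Newton-DSS iteration)

Given a compact convex set $Y\subset\mathbb D$, a point $z\in Y$ and $\kappa\ge1$, put $H=H(z)$ and $y_0=z$. For $l=0,1,\dots$ compute

$$y_{l+1}=\Pi_Y^H\Big(y_l-\frac1{2\kappa}H^{-1}G(y_l)\Big). \tag{2.2}$$

The projection is a convex program that requires no evaluation of $F$.

For the second algorithm, let $\mathbb D$ be the unit ball of a norm that is real differentiable away from zero. Each $z\ne0$ then has a unique *norming functional* $\ell_z$, which is complex linear, has norm one, and satisfies $\ell_z(z)=\|z\|$. The Jacobian is renewed each time the distance to the boundary is halved.

**Algorithm 2** (Continuation towards the boundary)

1. Given $\delta,\varepsilon\in(0,1)$ and $\kappa\ge1$, put $t_k=2^{-k}$, $z_0=0$, $\ell_0=0$, and
$$\kappa_0=\sqrt{8/\delta},\qquad tol=\frac{\varepsilon\,\|G(0)\|_{H_0^{-1}}}{\sqrt2\,\kappa_0^2}.$$

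2. For $k=0,1,\dots$ do:

   2.1 Set $Y_k=\{y:\ \|y\|\le1-t_{k+1},\ |1-\ell_k(y)|\le4t_k\}$.

   2.2 Run Algorithm 1 with $Y_k$, $z_k$ and $\kappa$ until
$$e_l=G(y_{l+1})-G(y_l)-2\kappa H(z_k)(y_{l+1}-y_l)$$
satisfies $\|e_l\|_{H_0^{-1}}\le tol/(5\kappa_0^2)$. Set $z_{k+1}=y_{l+1}$.

   2.3 If $\|G(z_{k+1})\|_{H_0^{-1}}\le tol$, output $z_{k+1}$. Otherwise set $\ell_{k+1}=\ell_{z_{k+1}}$.

## 3 Global convergence theorems of the projected method

Write $H'\sim_\kappa H$ if $\kappa^{-1}H\preceq H'\preceq\kappa H$. Let $\Delta$ be the open unit disc, and let $F\in\mathcal F(\mathbb D)$.

**Lemma 3.1** *Let $\gamma$ be a holomorphic map with values in $\mathbb D$.*

*(a) If $\gamma$ is defined on $\Delta$, $0<\rho<1$ and $K=(1+\rho)/(1-\rho)$, then $H(\gamma(\rho))\sim_{\sqrt{2K}}H(\gamma(0))$.*

*(b) If $\gamma$ is defined on the $r$-neighborhood of $[0,1]$ in $\mathbb C$, then $H(\gamma(1))\sim_{\sqrt2\exp(1/r)}H(\gamma(0))$.*

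*Proof* Fix a real vector $\xi\ne0$ and put $f(\zeta)=\xi^TG'(\gamma(\zeta))\xi$. By (2.1), $|\arg f|<\pi/4$. Hence $h=f^2$ has positive real part, and $\operatorname{Re}f\le|f|\le\sqrt2\operatorname{Re}f$.

In case (a), the Schwarz–Pick lemma gives $|h'(s)|/|h(s)|\le2/(1-s^2)$ on $[0,\rho]$. In case (b), it gives $|h'(s)|/|h(s)|\le2/r$ on $[0,1]$. Integrate, and use $\operatorname{Re}f=\xi^TH(\gamma(\zeta))\xi$. □

**Lemma 3.2** *Let $Y\subset\mathbb D$ be compact and convex, and let $H(y)\sim_\kappa H$ on $Y$. For $y,y'\in Y$ put $\xi=y-y'$ and $a=\xi^*(G(y)-G(y'))$. Then*

$$|\operatorname{Im}a|\le\operatorname{Re}a,\qquad \operatorname{Re}a\ge\kappa^{-1}\|\xi\|_H^2, \tag{3.1}$$

$$\kappa^{-1}\|\xi\|_H\le\|G(y)-G(y')\|_{H^{-1}}\le\sqrt2\,\kappa\|\xi\|_H. \tag{3.2}$$

*Moreover, the iteration map in (2.2) is a contraction of $Y$ in $\|\cdot\|_H$ with factor $\vartheta=(1-1/(2\kappa^2))^{1/2}$.*

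*Proof* Integration along the segment gives $G(y)-G(y')=(\bar H+i\bar S)\xi$. The matrices $\bar H$ and $\bar S$ are real symmetric, with $\bar H\sim_\kappa H$ and $-\bar H\preceq\bar S\preceq\bar H$. This proves (3.1) and the left half of (3.2).

The matrix $I+i\bar H^{-1/2}\bar S\bar H^{-1/2}$ has norm at most $\sqrt2$, so

$$\|G(y)-G(y')\|_{H^{-1}}^2\le2\kappa\,\xi^*\bar H\xi=2\kappa\operatorname{Re}a.$$

This gives the right half of (3.2). It also gives

$$\Big\|\xi-\frac1{2\kappa}H^{-1}(G(y)-G(y'))\Big\|_H^2\le\|\xi\|_H^2-\frac{\operatorname{Re}a}{2\kappa}\le\vartheta^2\|\xi\|_H^2.$$

The projection is nonexpansive, which proves the last claim. □

For a bounded convex domain $\mathbb D$, a point $x_0\in\mathbb D$ and $0<\rho<1$, define

$$Y_\rho=\{\gamma(\rho):\ \gamma:\Delta\to\mathbb D\text{ holomorphic},\ \gamma(0)=x_0\}.$$

This set is convex, since the maps $\gamma$ can be averaged. It is a compact subset of $\mathbb D$ by Montel's theorem and the maximum principle applied to supporting functionals. It is the closed Kobayashi ball of radius $\operatorname{artanh}\rho$ [17], although we do not use this fact. If $\mathbb D$ is the unit ball of a norm and $x_0=0$, the Schwarz lemma gives $Y_\rho=\{\|y\|\le\rho\}$.

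**Theorem 3.1** *Let $\mathbb D$ be bounded and convex, let $x_*\in Y_\rho$, and put $K=(1+\rho)/(1-\rho)$. Algorithm 1 with $Y=Y_\rho$, $z=x_0$ and $\kappa=\sqrt{2K}$ satisfies*

$$\|y_l-x_*\|_{H(x_0)}\le\Big(1-\frac1{4K}\Big)^{l/2}\|x_0-x_*\|_{H(x_0)}.$$

*In particular, on the unit ball of any norm with $\|x_*\|\le1-\delta$, one Jacobian and $\lceil16\delta^{-1}\ln(1/\varepsilon)\rceil$ values of $F$ give $\operatorname{err}\le\varepsilon$.*

*Proof* By Lemma 3.1(a), Lemma 3.2 applies on $Y_\rho$, and $x_*$ is a fixed point of (2.2). For the last claim take $\rho=1-\delta$, so that $K\le2/\delta$. □

A much better bound holds when the small caps of the ball are roughly circular. The following condition is a complex analogue of the quasisymmetric convexity of Benoist [18].

**Assumption 3.1** *The norm is real differentiable away from zero, and there is $\Gamma\ge1$ such that*

$$\|e+\zeta b\|\le1+\Gamma|\ell_e(b)|\qquad\text{whenever }\ \|e\|=1,\quad \|e+b\|\le1,\quad \zeta\in\mathbb C,\ |\zeta|\le2.$$

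**Lemma 3.3** *Under Assumption 3.1, put $\kappa=\sqrt2\exp(8\Gamma+8)$. Let $\|z\|=1-t$ with $0<t<1$. If $\|y\|\le1-t/2$ and $|1-\ell_z(y)|\le4t$, then $H(y)\sim_\kappa H(z)$.*

*Proof* Put $e=z/\|z\|$ and $b=y-e$, so that $|\ell_e(b)|\le4t$. The map

$$\gamma(\zeta)=z+\zeta(y-z)=e+\zeta b-(1-\zeta)te$$

has norm at most $1+(4\Gamma+3)t$ for $|\zeta|\le2$, and at most $1-t/2$ on $[0,1]$. Let $r=1/(8\Gamma+8)$. For $s\in[0,1]$ and $|\zeta|\le1$, convexity gives

$$\|\gamma(s+r\zeta)\|\le(1-r)(1-t/2)+r\big(1+(4\Gamma+3)t\big)<1.$$

Now apply Lemma 3.1(b). □

**Theorem 3.2** *Let Assumption 3.1 hold, let $0<\|x_*\|\le1-\delta$, and take $\kappa$ as in Lemma 3.3. Algorithm 2 stops after at most $J=\lceil\log_2(1/\delta)\rceil$ stages, and its output satisfies $\operatorname{err}\le\varepsilon$. Each stage uses one Jacobian and at most $C_\Gamma\ln(2/(\delta\varepsilon))$ values of $F$, where $C_\Gamma$ depends only on $\Gamma$.*

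*Proof* The ball $\|y\|\le1-t_J$ contains $x_*$, and Lemma 3.1(a) gives $H(y)\sim_{\kappa_0}H_0$ on it. Apply (3.2) to the pairs $(0,x_*)$ and $(z_{k+1},x_*)$. It follows that a point of this ball that passes test 2.3 has $\operatorname{err}\le\varepsilon$.

We prove by induction that whenever stage $k$ is entered,

$$t_k>\delta,\qquad \|z_k\|=\ell_k(z_k)=1-t_k,\qquad |1-\ell_k(x_*)|\le2t_k. \tag{3.3}$$

This is clear for $k=0$. Assume it for $k$. Then $k<J$, and $Y_k$ lies in the ball above. Also $H(y)\sim_\kappa H(z_k)$ on $Y_k$, by Lemma 3.3 for $k\ge1$ and by Lemma 3.1(a) for $k=0$.

*The inner iteration terminates.* Put $H=H(z_k)$ and $r_k=\|G(z_k)\|_{H^{-1}}$. Lemma 3.2 gives

$$\|y_{l+1}-y_l\|_H\le\frac{\vartheta^lr_k}{2\kappa},\qquad \|e_l\|_{H^{-1}}\le2\vartheta^lr_k.$$

Since $1-\vartheta\ge1/(4\kappa^2)$, we have $\|z_{k+1}-z_k\|_H\le2\kappa r_k$. Then (3.2) gives $r_{k+1}\le4\kappa^3r_k$. Consequently,

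$$\|e_l\|_{H_0^{-1}}\le2\sqrt{\kappa_0}\,\vartheta^l(4\kappa^3)^Jr_0,$$

and test 2.2 is met within the stated number of steps.

*The induction step.* Suppose that $z=z_{k+1}$ fails test 2.3. Let $e_l$ be the last inner residual, and put $\xi=x_*-z$ and $a=-G(z)^*\xi$. By (3.2), $\|\xi\|_{H_0}>tol/(\sqrt2\kappa_0)$. Hence (3.1) and test 2.2 give

$$|e_l^*\xi|\le\frac{\sqrt2}{5\kappa_0}\|\xi\|_{H_0}^2\le\frac13\operatorname{Re}a.$$

Thus $a+e_l^*\xi$ is a nonzero element of the convex cone $\mathcal C=\{c\in\mathbb C:|\operatorname{Im}c|\le2\operatorname{Re}c\}$.

By the optimality condition for the projection, $-G(z)+e_l$ is an outer normal to $Y_k$ at $z$. The point $z_k$ satisfies both constraints of $Y_k$ strictly, so Lagrange multipliers exist. With $\zeta=\ell_k(z)-1$, they give

$$a+e_l^*\xi=\mu_1\ell_z(\xi)+\mu_2\bar\zeta\,\ell_k(\xi),\qquad \mu_1,\mu_2\ge0.$$

The first term is absent unless $\|z\|=1-t_{k+1}$, and the second is absent unless $|\zeta|=4t_k$.

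If $|\zeta|=4t_k$, then (3.3) gives $\bar\zeta\,\ell_k(\xi)=-|\zeta|^2(1+\beta)$ with $|\beta|\le1/2$, and $1+\beta\in\mathcal C$. In either case, therefore, $\mu_1\ell_z(\xi)$ is a nonzero element of $\mathcal C$. It follows that $\mu_1>0$, that $\|z\|=1-t_{k+1}$, and that

$$c=\ell_z(x_*)-(1-t_{k+1})\in\mathcal C,\qquad 0<\operatorname{Re}c\le t_{k+1}-\delta.$$

Hence $t_{k+1}>\delta$ and $|1-\ell_z(x_*)|=|t_{k+1}-c|\le2t_{k+1}$. This proves (3.3) for $k+1$. Since $t_J\le\delta$, stage $J$ is never entered. □

## 4 Lower bound theorems for Newton-type methods

In this section $\mathbb D$ is the unit ball of $\ell_\infty^n$ or of $\ell_1^n$. In the second case we use the norm $n^{-1}\sum|x_i|$. This rescaling changes neither (1.2) nor the relative error.

Fix an integer $N\ge0$ and $0<\delta\le10^{-3}$, and put

$$m=N+2,\qquad B=\lceil1/\delta\rceil,\qquad M=4m(B+1),\qquad n=mM,\qquad \Theta=m/\delta.$$

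For $q=1$ we also assume $m\delta\le1/2000$. The letter $C$ denotes an absolute constant whose value may change from line to line.

Split $x\in\mathbb C^n$ into blocks $x^1,\dots,x^m\in\mathbb C^M$. On each block use the bilinear form $(a,b)=M^{-1}a^Tb$, and let $\mathbf1$ be the vector of ones. The hidden directions will be taken from

$$\mathbb V=\{v\in\mathbb R^M:\ -1\le v_i\le B,\ \ (v,\mathbf1)=0,\ \ (v,v)=B/4\}.$$

These vectors can have large positive entries but only small negative ones. A standard vertex argument shows that there are many of them.

**Lemma 4.1** *If $M\ge2(r+1)(B+1)$, then for any $r$ vectors of $\mathbb R^M$ some $v\in\mathbb V$ is orthogonal to all of them.*

*Proof* Intersect $[-1,B]^M$ with the orthogonal complement of these vectors and $\mathbf1$. The resulting polytope contains zero, so it has a vertex $v$. At most $r+1$ entries of $v$ lie strictly between $-1$ and $B$.

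Let $k$ entries equal $B$. Then

$$M=\sum_i(v_i+1)\le(k+r+1)(B+1),$$

so $k\ge M/(2(B+1))$. Hence $(v,v)\ge B^2/(2(B+1))\ge B/4$. A multiple of $v$ by a factor in $(0,1]$ belongs to $\mathbb V$. □

We now associate a system with each choice of $v_1,\dots,v_m\in\mathbb V$. Define

$$s_j=(\mathbf1,x^j),\qquad w_j=c\,(v_j,x^j),\qquad P_j=\frac{c^2B}{4}\,(x^j-s_j\mathbf1,\ x^j-s_j\mathbf1).$$

The constant $c$, the affine functions $\sigma_j$ and the intended solution are as follows.

| | $c$ | $\sigma_j$ | $x_*^j$ |
|---|---|---|---|
| $q=\infty$ | $-1$ | $1-s_j$ | $(1-2\delta)\mathbf1-v_j/B$ |
| $q=1$ | $1/(m(B+1))$ | $1-m^{-1}\sum_is_i+cs_j$ | $(1-\delta)(\mathbf1+v_j)$ |

Both $1-\sigma_j$ and $1-\sigma_j-w_j$ are linear functionals of norm at most one. For $q=\infty$ they are averages of the entries of $x^j$, with weights proportional to $\mathbf1$ and $\mathbf1+v_j$. For $q=1$ all their coefficients lie in $[0,1/n]$. Therefore

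$$|\sigma_j-1|<1,\qquad |\sigma_j+w_j-1|<1\qquad\text{on }\mathbb D. \tag{4.1}$$

In both cases $\|x_*\|\le1-\delta$. At $x_*$, the functions $\sigma_j$ and $w_j$ take values $\sigma_*$ and $w_*$ that depend neither on $j$ nor on the vectors $v_j$. They satisfy

$$0<\sigma_*\le2\delta,\qquad w_*=\frac14\quad(q=\infty),\qquad \frac1{8m}\le w_*\le1\quad(q=1).$$

By the Cauchy–Schwarz inequality, the real quadratic form $P_j-w_j^2$ is positive semidefinite. It vanishes at $x_*$, and hence so does its gradient.

Next put $g(z)=(z+\delta)^{-1/2}$, using the principal branch, and define

$$U(\tau,u)=\int_0^u(u-t)\,g(\tau+t)\,dt,\qquad R(\tau,u)=U(\tau,u)-\frac12g(\tau)u^2.$$

The function $R$ and all its partial derivatives of order at most two vanish when $u=0$.

Define $\omega>0$ by

$$\omega^2=\frac{U_u(\sigma_*,w_*)}{g(\sigma_*)w_*}=\frac{2\sqrt{\sigma_*+\delta}}{\sqrt{\sigma_*+\delta+w_*}+\sqrt{\sigma_*+\delta}}. \tag{4.2}$$

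Then $\omega^4\le12\delta/w_*\le1/16$. Put $\alpha=(1+\omega)/2$, $\beta=(1-\omega)/2$ and $\lambda=\beta/\alpha$. Since $\omega\le1/2$, we have $\lambda\ge\exp(-8\omega/3)$, so

$$\lambda\ge\exp(-9\delta^{1/4})\quad(q=\infty),\qquad \lambda\ge\exp(-9(m\delta)^{1/4})\quad(q=1). \tag{4.3}$$

For $1\le j<m$, set

$$\tau_j=\alpha\sigma_j+\beta\sigma_{j+1},\qquad u_j=\alpha w_j+\beta w_{j+1},\qquad d_j=\alpha w_j-\beta w_{j+1}.$$

The $j$th link of the chain is

$$E_j=g(\tau_j)\,(\alpha^2P_j+\beta^2P_{j+1})+R(\tau_j,u_j). \tag{4.4}$$

Since $u_j^2+d_j^2=2\alpha^2w_j^2+2\beta^2w_{j+1}^2$, it can also be written as

$$E_j=\frac12g(\tau_j)\,Q_j+U(\tau_j,u_j),\qquad Q_j=d_j^2+2\alpha^2(P_j-w_j^2)+2\beta^2(P_{j+1}-w_{j+1}^2). \tag{4.5}$$

Here $Q_j$ is a real positive semidefinite quadratic form.

These two expressions explain the construction. In (4.4), the hidden vectors occur only in $R$, so the link does not reveal them where $u_j=0$. In (4.5), near the solution, the link resists a difference between $w_j$ and $w_{j+1}$ much more strongly than it resists their common displacement. The solution therefore has substantial components far along the chain.

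Finally, with $c_0=2\alpha^2\omega g(\sigma_*)$ and a constant $\Lambda\ge1$, define

$$\phi=\frac\Lambda2\sum_{j=1}^ms_j^2+\sum_{j=1}^{m-1}\lambda^{2j}E_j+\frac{c_0}2\lambda^{2m}P_m,\qquad F(x)=(1+i)\big(\nabla\phi(x)-\nabla\phi(x_*)\big). \tag{4.6}$$

By (4.1), both $\tau_j$ and $\tau_j+u_j$ lie in the disc $|z-1|<1$. Hence $F$ is holomorphic on $\mathbb D$, its Jacobian is symmetric, and $F(x_*)=0$.

**Lemma 4.2** *There is $\Lambda\le\Theta^C$ such that $F\in\mathcal F(\mathbb D)$ for all $v_1,\dots,v_m\in\mathbb V$. For $q=\infty$, the same $\Lambda$ works for every $M\ge4m(B+1)$.*

*Proof* Put $\mu(z)=\operatorname{Re}z-|\operatorname{Im}z|$. This function is superadditive and positively homogeneous, and $\mu(z)\ge-2|z|$. Fix a real vector $\xi\ne0$, and use dots for derivatives in the direction $\xi$. Since

$$\xi^TW\xi=\operatorname{Re}\ddot\phi-\operatorname{Im}\ddot\phi,\qquad \xi^TT\xi=\operatorname{Re}\ddot\phi+\operatorname{Im}\ddot\phi,$$

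it suffices to prove $\mu(\ddot\phi)>0$.

If $|z-1|\le1$, then $z+\delta$ lies in the disc with diameter $[0,2+\delta]$. Thus $\operatorname{Re}(g(z)^2)\ge1/3$. Also $|g(z)|\le\delta^{-1/2}$, so

$$\mu(g(z))=\frac{\operatorname{Re}(g(z)^2)}{\operatorname{Re}g(z)+|\operatorname{Im}g(z)|}\ge\frac{\sqrt\delta}5. \tag{4.7}$$

Write $Q_j(x,\xi)$ for the bilinear form of $Q_j$. Differentiating (4.5) twice gives

$$\begin{aligned}
\ddot E_j={}&g(\tau_j)Q_j(\xi)+g(\tau_j+u_j)\dot u_j^2\\
&+\dot\tau_j\big[2g'(\tau_j)Q_j(x,\xi)+2U_{\tau u}\dot u_j\big]+\dot\tau_j^2\big[\tfrac12g''(\tau_j)Q_j(x)+U_{\tau\tau}\big].
\end{aligned} \tag{4.8}$$

Define $A_j\ge0$ by

$$A_j^2=Q_j(\xi)+\dot u_j^2=2\alpha^2P_j(\xi)+2\beta^2P_{j+1}(\xi).$$

On $\mathbb D$, the quantity $(x^j,\overline{x^j})$ is at most $1$ for $q=\infty$, and at most $m^2M$ for $q=1$. Hence $|Q_j(x)|\le Q_j(x,\bar x)\le\Theta^C$, and the Cauchy–Schwarz inequality gives $|Q_j(x,\xi)|\le\Theta^CA_j$. The functions $g'$ and $g''$ are bounded by $\delta^{-5/2}$ on the disc. Therefore $U_{\tau u}$ and $U_{\tau\tau}$ are bounded by $\Theta^C$.

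It follows from (4.7), (4.8) and Young's inequality that, for an absolute constant $C'$,

$$\mu(\ddot E_j)\ge\frac{\sqrt\delta}5A_j^2-\Theta^C\big(|\dot\tau_j|A_j+\dot\tau_j^2\big)\ge\frac{\sqrt\delta}{10}A_j^2-\Theta^{C'}\dot\tau_j^2.$$

In both cases $|\dot\tau_j|\le\max_i|\dot s_i|$. Taking $\Lambda=2m\Theta^{C'}$, we obtain

$$\mu(\ddot\phi)\ge\frac\Lambda2\sum_{j=1}^m\dot s_j^2+\frac{\sqrt\delta}{10}\sum_{j=1}^{m-1}\lambda^{2j}A_j^2.$$

The right side is positive, because it vanishes only if every block of $\xi$ is constant and has mean zero. For $q=\infty$, none of the bounds involves $M$. □

**Lemma 4.3** *The vector $\nabla\phi(x_*)$ does not depend on $v_2,\dots,v_m$.*

*Proof* Since $P_j-w_j^2$ vanishes with its gradient at $x_*$, we may replace each $P_j$ by $w_j^2$. Then $\phi$ becomes a fixed function of the variables $s_j$ and $w_j$. Its partial derivatives at $x_*$ do not depend on the vectors $v_j$, and neither do the gradients $\nabla s_j$. It remains to show that $\partial\phi/\partial w_j=0$ for $j\ge2$.

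At $x_*$ we have $\tau_j=\sigma_*$, $u_j=w_*$ and $d_j=\omega w_*$. Put $f=\omega g(\sigma_*)w_*$. By (4.2) and (4.5),

$$\frac{\partial E_j}{\partial w_j}=\alpha(1+\omega)f=2\alpha^2f,\qquad \frac{\partial E_j}{\partial w_{j+1}}=-\beta(1-\omega)f=-2\beta^2f.$$

For $1<j<m$, this gives

$$\frac{\partial\phi}{\partial w_j}=2f\lambda^{2j-2}(\lambda^2\alpha^2-\beta^2)=0.$$

The same computation applies to $j=m$, since $c_0w_*=2\alpha^2f$. □

**Theorem 4.1** *Let $q\in\{1,\infty\}$ and $0<\delta\le10^{-3}$, and put $m=N+2$. For $q=1$, assume $m\delta\le1/2000$. Consider any deterministic method that uses $N$ evaluations on the unit ball of $\ell_q^n$, where $n=4m^2(\lceil1/\delta\rceil+1)$. There is $F\in\mathcal F(\mathbb D)$ with $\|x_*\|\le1-\delta$ for which the output $\hat x$ satisfies*

$$\operatorname{err}(\hat x)\ge(\delta/m)^C\exp(-9m\delta^{1/4})\qquad(q=\infty), \tag{4.9}$$

$$\operatorname{err}(\hat x)\ge(\delta/m)^C\exp(-9m^{5/4}\delta^{1/4})\qquad(q=1). \tag{4.10}$$

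*Here $C$ is an absolute constant.*

*Proof* We choose the vectors $v_j$ while the method runs. Start with any $v_1\in\mathbb V$.

When the method requests the $k$th point $x_k$, choose $v_{k+1}\in\mathbb V$ orthogonal to the real and imaginary parts of the blocks $x_1^{k+1},\dots,x_k^{k+1}$. After the output is announced, choose $v_m$ in the same way, using the $m$th blocks of $x_1,\dots,x_N$ and $\hat x$. At most $2(N+1)$ vectors are involved in each choice, so Lemma 4.1 applies.

These rules ensure that $w_j(x_k)=0$ for all $j>k$, whatever the later choices are. Thus $u_j(x_k)=0$ for $j>k$, and the terms $R(\tau_j,u_j)$ with $j>k$ contribute nothing to $F(x_k)$ or $F'(x_k)$. By (4.4) and Lemma 4.3, all remaining terms depend only on $v_1,\dots,v_{k+1}$.

The $k$th evaluation can therefore be answered when it is requested. Every answer is exact for the final map $F$, which belongs to $\mathcal F(\mathbb D)$ by Lemma 4.2. Moreover, $w_m(\hat x)=0$, whereas $w_m(x_*)=w_*$.

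At $x=0$ we have $\tau_j=1$ and $u_j=0$, so both brackets in (4.8) vanish. Hence, for real $\xi$,

$$\frac12\,\xi^TH_0\xi=\Lambda\sum_{j=1}^ms_j(\xi)^2+g(1)\sum_{j=1}^{m-1}\lambda^{2j}A_j^2+c_0\lambda^{2m}P_m(\xi). \tag{4.11}$$

This gives $\|x_*\|_{H_0}\le\Theta^C$. Now apply (4.11) to the real and imaginary parts of $\hat x-x_*$, and keep only the contribution of $P_m$ to $A_{m-1}^2$. Since $P_m\ge w_m^2$ on real vectors, $\beta=\lambda\alpha$ and $\alpha\ge1/2$, we obtain

$$\|\hat x-x_*\|_{H_0}^2\ge g(1)\,\lambda^{2m}\,|w_m(\hat x)-w_*|^2. \tag{4.12}$$

Finally, $g(1)\ge1/2$ and $w_*\ge1/(8m)$. Thus (4.3) gives (4.9) and (4.10). □

**Remark 4.1** Two further conclusions hold on the polydisc.

First, $M^{-1}\sum_i|v_i|\le2$ for $v\in\mathbb V$, so the same output satisfies $\|\hat x-x_*\|_\infty\ge1/8$. No dimension-free deterministic guarantee of small error is therefore possible in the maximum norm. This is why we measure the error in the energy norm.

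Second, $M$ may be increased without changing any constant. By Lemma 4.1, (4.9) then remains true if each of the $N$ evaluations is replaced by a batch of any prescribed finite size, provided the dimension is increased accordingly.

The exact orthogonality used above is unavailable against randomized methods. Arbitrarily small evaluation errors can take its place. Call an evaluation *$\eta$-accurate* if its errors $e$ in $F$ and $E$ in $F'$ satisfy

$$\|e\|_{H_0^{-1}}\le\eta\|x_*\|_{H_0},\qquad \|H_0^{-1/2}EH_0^{-1/2}\|_2\le\eta.$$

**Theorem 4.2** *Let $0<\delta\le10^{-3}$, $N\ge0$ and $\eta>0$. There is a dimension $n$ with the following property. For every randomized method that uses $N$ evaluations on the polydisc, there are $F\in\mathcal F(\mathbb D)$ with $\|x_*\|_\infty\le1-\delta$ and an $\eta$-accurate rule for answering the evaluations such that (4.9) holds with probability at least $1/2$.*

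*Proof* Use (4.6) with a large $M$. Let $v_1,\dots,v_m$ be independent uniformly random permutations of one vector in $\mathbb V$. For a fixed $x\in\mathbb D$, the variance formula for a random permutation gives

$$\mathbb E\,|w_j(x)|^2\le\frac{B}{4(M-1)}.$$

First let the $k$th evaluation be answered after deleting the terms $R(\tau_j,u_j)$ with $j>k$, while keeping the constant vector $\nabla\phi(x_*)$. Then $x_k$ is independent of every $v_j$ with $j>k$, and $\hat x$ is independent of $v_m$.

Fix $0<\gamma\le1/8$. By Markov's inequality, for large $M$ the following event has probability at least $1/2$:

$$|w_j(x_k)|\le\gamma\quad\text{for all }j>k,\qquad |w_m(\hat x)|\le\gamma.$$

On this event, the first and second partial derivatives of the deleted functions $R$ are $O(\gamma)$, with a constant depending only on $\delta$. By (4.11), the functionals $s_j$ and $w_j$ are bounded in $\|\cdot\|_{H_0}$ independently of $M$, and $\|x_*\|_{H_0}\ge1$. We can therefore choose $\gamma$, independently of $M$, so that all the answers are $\eta$-accurate on this event. Inequality (4.12) then gives (4.9), after adjusting $C$.

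Now replace any answer that is not $\eta$-accurate by the exact one. This does not change the run on the event just described. Averaging over $v_1,\dots,v_m$ yields one map $F$ with the required property. □

## 5 Examples

**Example 1** Let $1<q<\infty$. We verify Assumption 3.1 for $\ell_q^n$ with $\Gamma$ independent of $n$. For $a,b\in\mathbb C$, put

$$D(a,b)=|a+b|^q-|a|^q-q|a|^{q-2}\operatorname{Re}(\bar ab),$$

where the last term is zero if $a=0$. We use the standard estimate that $D(a,b)$ lies between two positive multiples of $(|a|+|b|)^{q-2}|b|^2$, with constants depending only on $q$.

To check it, note that the case $a=0$ is immediate, and otherwise reduce to $a=1$. The ratio of the two expressions is continuous and positive for $b\ne0$, and tends to one at infinity. Near zero it is bounded above and below by Taylor's formula.

The function $r\mapsto(|a|+r)^{q-2}r^2$ is increasing, and grows by at most $2^{\max(2,q)}$ when $r$ is doubled. Hence $D(a,\zeta b)\le C_qD(a,b)$ for $|\zeta|\le2$.

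For a unit vector $e$,

$$\|e+b\|_q^q=1+q\operatorname{Re}\ell_e(b)+\sum_iD(e_i,b_i).$$

If $\|e+b\|_q\le1$, the sum is at most $q|\ell_e(b)|$. Therefore, for $|\zeta|\le2$,

$$\|e+\zeta b\|_q^q\le1+q(2+C_q)|\ell_e(b)|\le\big(1+(2+C_q)|\ell_e(b)|\big)^q.$$

Thus Assumption 3.1 holds with $\Gamma=2+C_q$.

**Example 2** On the polydisc, take $e=\mathbf1$, let $\ell$ be the mean of the coordinates, and let $b=(-1,0,\dots,0)^T$. Then $\|e+b\|_\infty\le1$ and $|\ell(b)|=1/n$, but $\|e-b\|_\infty=2$. The inequality in Assumption 3.1 thus fails for every $\Gamma<n$. This is the asymmetry used in Section 4: a few coordinates can move far inward, while their mean stays close to the boundary.

**Corollary 5.1** *There are absolute constants $c,C_1,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta^{C_1}$,*

$$c\,\delta^{-1/4}\ln\frac1\varepsilon\le N_\infty(\delta,\varepsilon)\le\Big\lceil\frac{16}\delta\ln\frac1\varepsilon\Big\rceil,\qquad c\,\delta^{-1/5}\le N_1(\delta,\varepsilon)\le\Big\lceil\frac{16}\delta\ln\frac1\varepsilon\Big\rceil.$$

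*For $1<q<\infty$, in the same range,*

$$N_q(\delta,\varepsilon)=O_q\Big(\ln\frac1\delta\,\ln\frac1\varepsilon\Big).$$

*Consequently, $N_q$ is bounded by a polynomial in $\ln(1/\delta)$ and $\ln(1/\varepsilon)$ if and only if $1<q<\infty$.*

*Proof* The upper bounds follow from Theorems 3.1 and 3.2 and Example 1. Let $C\ge1$ be the constant of Theorem 4.1, and take $C_1=3C$.

For $q=\infty$, a method that guarantees error $\varepsilon$ with $N=m-2$ evaluations must satisfy

$$\ln\frac1\varepsilon\le C\ln\frac m\delta+9m\delta^{1/4}\le\frac{5C}4\ln\frac1\delta+(C+9)\,m\delta^{1/4}.$$

Here we used $\ln(m\delta^{1/4})\le m\delta^{1/4}$. The first term on the right is less than $\frac12\ln(1/\varepsilon)$, which gives the bound for small $\delta$.

For $q=1$, take $m=\lfloor\delta^{-1/5}\rfloor$. For small $\delta$, Theorem 4.1 applies, and the right side of (4.10) is at least $e^{-9}\delta^{6C/5}>\delta^{C_1}$. Hence $m-2$ evaluations do not suffice. □

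## 6 Conclusion

The global cost of solving systems that satisfy (1.2) depends on the shape of the domain. On $\ell_q$ balls with $1<q<\infty$, a projected modified Newton-DSS method with the fixed parameter $\alpha=1$ needs logarithmically many Jacobians and polylogarithmically many function values, in every dimension. On the polydisc and the $\ell_1$ ball, every deterministic method needs, in the worst case over all dimensions, a number of evaluations that grows as a power of $1/\delta$. No choice of splitting, parameter or Newton-type outer iteration removes this obstacle.

We have not determined the exact exponent of $1/\delta$. It lies between $1/4$ and $1$ on the polydisc, and between $1/5$ and $1$ on the $\ell_1$ ball. Randomized methods with exact evaluations are not covered by our lower bounds. The upper bounds count evaluations only, so efficient computation of the projections and numerical testing remain to be done.
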